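\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\SOC}[1]{\mathcal{Q}^{#1}}
\newcommand{\icr}{\kappa_{\Lambda}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\title{An integer Carath\'eodory theorem for symmetric cones\\ with standard lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The integer Carath\'eodory rank of a pointed closed convex cone $\K$ is the least $k$ such that every lattice point of $\K$ is a nonnegative integer combination of at most $k$ elements of the Hilbert basis. It is known to be at most $2\dim\K$. For symmetric cones with standard lattices, we show that the dimension can be replaced by the length $\ell_\K$ of the longest chain of faces: the integer Carath\'eodory rank lies between $\ell_\K-1$ and $C(\ell_\K-1)$, where $C$ is an absolute constant. For positive semidefinite $n\times n$ matrices with integer entries it lies between $n$ and $82n$, whereas the previous upper bound was $n^2+n-2$. The same estimates hold over the Gaussian and Hurwitz integers. For second order cones it is bounded by a constant that depends neither on the dimension nor on the lattice. An example shows that no bound in terms of $\ell_\K$ alone holds for all convex cones.
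\end{abstract}

\section{Introduction}
Let $\K\subseteq\R^N$ be a pointed closed convex cone and let $\Lambda\subseteq\R^N$ be a lattice of full rank. A nonzero point of $\K\cap\Lambda$ is \emph{indecomposable} if it is not the sum of two nonzero points of $\K\cap\Lambda$. The indecomposable points form the \emph{Hilbert basis}, which is the unique minimal generating set of the semigroup $\K\cap\Lambda$. For $x\in\K\cap\Lambda$, let $\icr(x)$ be the least $k$ such that
$$
x=\lambda_1h_1+\ldots+\lambda_kh_k,
$$
with positive integers $\lambda_i$ and indecomposable points $h_i$. The \emph{integer Carath\'eodory rank} of $\K$ is
$$
\icr(\K)=\max\{\icr(x)\mid x\in\K\cap\Lambda\}.
$$
It is the discrete counterpart of the Carath\'eodory number $\kappa(\K)$, which is defined with real coefficients and extreme rays.

For rational polyhedral cones, Cook, Fonlupt and Schrijver \cite{CFS} proved that $\icr(\K)\le 2N-1$, and Seb\H{o} \cite{Sebo} improved this to $2N-2$ for $N\geq 2$. The rank can exceed $N$ \cite{BGHMW}; see \cite{AHHKO} for more recent bounds. De Loera, Marsters, Xu and Zhang \cite{DMXZ} extended Seb\H{o}'s bound to nonpolyhedral cones. Their main examples are the positive semidefinite cone $\mathcal S^n_+$ and the second order cone, whose integer points underlie integer conic programming (see also \cite{DS}).

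In the continuous setting, the dimension is far from the truth for these two cones. Ito and Louren\c{c}o \cite{IL} proved that $\kappa(\K)\le\ell_\K-1$, where $\ell_\K$ is the number of faces in a longest chain of nonempty faces. For symmetric cones, they gave a new proof of the identity $\kappa(\K)=\rank\K$ of G\"uler and Tun\c{c}el \cite{GT} and completed it to
\begin{equation}\label{eq:real}
\kappa(\K)=\rank\K=\ell_\K-1 .
\end{equation}
Thus $n$ real terms suffice for $\mathcal S^n_+$, while the known integer bound is $n^2+n-2$. This contrast is pointed out in \cite{DMXZ}. For the second order cone in $\R^N$, the two numbers are $2$ and $2N-2$. We are not aware of any earlier bound of smaller order in either case.

We will show that \eqref{eq:real} has an integer version. For every symmetric cone $\K$ with a standard lattice $\Lambda$, as defined in Section~\ref{sec:main},
\begin{equation}\label{eq:main}
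\ell_\K-1\le\icr(\K)\le C(\ell_\K-1),
\end{equation}
where $C$ is an absolute constant.

The continuous proof does not carry over. It subtracts a multiple of an extreme vector so as to land on a smaller face, and an integer multiple will usually stop short of the boundary. Moreover, the Hilbert basis is not confined to the extreme rays. Mordell \cite{Mordell} found an indecomposable positive definite matrix of order six, and Erd\H{o}s and Ko \cite{EK} constructed many more.

The paper is organized as follows. The main theorem is stated in Section~\ref{sec:main}, where it is reduced to irreducible cones. In Section~\ref{sec:tight} we prove the lower bound in \eqref{eq:main}, and we show that the upper bound fails for general cones.

In Section~\ref{sec:psd} we prove that $82n$ terms suffice for positive semidefinite $n\times n$ matrices over the ordinary, Gaussian or Hurwitz integers. Indecomposable matrices of high rank are the main tool: one of them can do the work of many matrices of rank one.

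In Section~\ref{sec:soc} we prove that a bounded number of terms suffices for second order cones, in every dimension and for every lattice. The proof combines an extremal argument with a result on three simultaneous quadratic inequalities, which is proved in Appendix~\ref{app}. Section~\ref{sec:conc} lists the cases that remain open.

\section{Preliminaries}\label{sec:prel}
We write $y\preceq x$ if $x-y\in\K$. Since $\K$ is closed and pointed, the set $\{y\mid 0\preceq y\preceq x\}$ is compact and contains finitely many lattice points. Hence every point of $\K\cap\Lambda$ is a sum of indecomposable points. For $x,y\in\K\cap\Lambda$ and a positive integer $\lambda$, we have
$$
\icr(x+y)\le\icr(x)+\icr(y),\qquad \icr(\lambda x)\le\icr(x).
$$

We will use the dimension bound only for cones of bounded dimension. The following form is enough, and we recall the argument of \cite{CFS}; see also \cite{DMXZ}.

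\begin{lemma}\label{lem:cfs}
We have $\icr(\K)\le2\dim\K$.
\end{lemma}
\begin{proof}
Let $x\in\K\cap\Lambda$ be nonzero and let $\mathcal H$ be the finite set of indecomposable $h\preceq x$. Maximize $\sum_{h\in\mathcal H}\lambda_h$ over real $\lambda_h\ge0$ with $\sum\lambda_hh=x$. A basic optimal solution has at most $\dim\K$ nonzero entries. The point $x'=\sum(\lambda_h-\lfloor\lambda_h\rfloor)h$ belongs to $\K\cap\Lambda$ and satisfies $x'\preceq x$. So it is a sum of $m$ elements of $\mathcal H$, counted with repetitions. Optimality gives $m\le\sum(\lambda_h-\lfloor\lambda_h\rfloor)\le\dim\K$. Finally, $x=x'+\sum\lfloor\lambda_h\rfloor h$.
\end{proof}

\section{Main result and discussion}\label{sec:main}
Up to a linear isomorphism, every symmetric cone is a direct product of cones of the following three kinds, see \cite[Chapter V]{FK}. For each kind we specify the lattices that we allow.
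\begin{enumerate}[$(a)$]
\item The cone of positive semidefinite Hermitian $n\times n$ matrices over the reals, the complex numbers or the quaternions. Its rank is $n$. The lattice consists of the Hermitian matrices with entries in $\Z$, in $\Z[i]$ or in the Hurwitz integers, respectively.
\item The second order cone $\SOC{n+1}=\{(x_0,\bar x)\in\R\times\R^n\mid x_0\ge\norm{\bar x}\}$, with $n\geq 1$. Its rank is $2$. The lattice may be \emph{any} lattice of full rank in $\R^{n+1}$.
\item The cone of squares of Hermitian $3\times3$ matrices over the octonions. Its rank is $3$ and its dimension is $27$. The lattice consists of the Hermitian matrices whose entries have integer coordinates.
\end{enumerate}
A \emph{standard lattice} for a symmetric cone is a direct product of such lattices, one for each factor.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every symmetric cone $\K$ and every standard lattice $\Lambda$ for $\K$,
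$$
\ell_\K-1\le\icr(\K)\le C(\ell_\K-1).
$$
\end{theorem}
\begin{proof}
An indecomposable point of a product has exactly one nonzero component. Hence $\icr$ is additive over the factors. The rank is also additive, and it equals $\ell_\K-1$ by \cite[Section 5]{IL}. So it is enough to compare $\icr$ with the rank for a single factor.

The lower bound is Proposition~\ref{prop:lower}. The upper bound follows from Theorem~\ref{thm:psd} in case $(a)$, from Theorem~\ref{thm:soc} in case $(b)$, and from Lemma~\ref{lem:cfs} in case $(c)$.
\end{proof}

By \eqref{eq:real}, Theorem~\ref{thm:main} also says that $\kappa(\K)\le\icr(\K)\le C\kappa(\K)$. For these cones and lattices, integrality costs only a constant factor in the number of terms.

\section{Tightness of the bound}\label{sec:tight}
\begin{proposition}\label{prop:lower}
In each of the cases $(a)$, $(b)$ and $(c)$, we have $\icr(\K)\ge\rank\K$.
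\end{proposition}
\begin{proof}
In cases $(a)$ and $(c)$, a matrix in $\K$ has nonnegative diagonal entries, and a zero on the diagonal forces its row and column to vanish. Suppose that $I=A+A'$ with $A,A'\in\K\cap\Lambda$. For every $i$, one of $A_{ii}$ and $A'_{ii}$ is zero. So $A$ is diagonal with entries in $\{0,1\}$. The only indecomposable points below $I$ are therefore the diagonal matrix units, and all of them are needed to write $I$.

In case $(b)$, choose a basis $b_1,b_2,\ldots$ of $\Lambda$ with $b_1$ in the interior of $\K$. For a large integer $m$, the point $mb_1+b_2=b_1+((m-1)b_1+b_2)$ is decomposable. It is also primitive, so it is not a positive integer multiple of an indecomposable point.
\end{proof}

The inequality $\kappa(\K)\le\ell_\K-1$ holds for every pointed closed convex cone. Its integer version requires a hypothesis on the cone.

\begin{example}\label{ex:smooth}
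For every $n\ge3$ there is a pointed closed convex cone $\K\subseteq\R^n$ with $\ell_\K=3$ and $\kappa_{\Z^n}(\K)\ge n$.
\end{example}
\begin{proof}
Let $s(x)=\sum_i x_i$ and $\K'=\{x\mid x_i\ge-s(x)/(2n)\text{ for all }i\}$. In the hyperplane $s=1$, the section of $\R^n_+$ lies in the relative interior of the section of $\K'$, and both are simplices. Choose a strictly convex body between them, and let $\K$ be the cone that it generates. Then $\ell_\K=3$.

Let $e=(1,\ldots,1)$ and let $h\in\Z^n$ satisfy $0\preceq h\preceq e$. Then $s(h)\le n$, so $h_i\ge-1/2$ and hence $h_i\ge0$ for all $i$. The same holds for $e-h$, so $h\in\{0,1\}^n$. The indecomposable points below $e$ are thus the $n$ unit vectors, and $\kappa_{\Z^n}(e)=n$.
\end{proof}

\section{The semidefinite case}\label{sec:psd}
Throughout this section, $\K$ and $\Lambda$ are as in case $(a)$. We denote the scalars by $\F$ and the corresponding ring of integers by $\OO$. A matrix is \emph{integral} if its entries lie in $\OO$. The argument is the same in the three cases, and the reader may keep $\F=\R$ and $\OO=\Z$ in mind.

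\subsection{Preliminaries}
The ring $\OO$ is a lattice of covolume at most $1$ in $\F$. Every element of $\F$ is at distance less than $1$ from $\OO$. We have $\OO\cap\R=\Z$, and $|\alpha|^2\in\Z$ for $\alpha\in\OO$. Vectors are columns and scalars act on the right.

By the Euclidean algorithm, for linearly independent $v_1,\ldots,v_r\in\OO^n$ there is a basis $b_1,\ldots,b_n$ of $\OO^n$ such that
\begin{equation}\label{eq:adapted}
v_j\in b_1\OO+\ldots+b_j\OO,\qquad j=1,\ldots,r.
\end{equation}
The maps $X\mapsto UXU^*$ with $U\in GL_n(\OO)$ preserve $\K$ and $\Lambda$, and we call $X$ and $UXU^*$ \emph{equivalent}. By \eqref{eq:adapted}, every nonzero $X\in\K\cap\Lambda$ is equivalent to $X'\oplus0$ with $X'$ positive definite. All summands of $X'\oplus0$ vanish outside the first block. In particular, for nonzero $v\in\OO^n$ the matrix $vv^*$ is a positive integer multiple of an indecomposable matrix.

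We write $\tr$ for the real part of the trace. For a positive definite matrix $X$, we write $\det X$ for the product of its eigenvalues. The determinant of $X$ as a real linear map is $(\det X)^{\dim_\R\F}$. So the usual determinant identities hold, and $\det X\ge1$ if $X$ is integral. Minkowski's theorem, applied in real dimension at most $4r$, gives
\begin{equation}\label{eq:mink}
\min_{0\ne v\in\OO^r}v^*Qv\le4r(\det Q)^{1/r}
\end{equation}
for every positive definite $Q$ of order $r$.

For a positive definite $X$ of order $n$, define
$$
\norm{v}_X^2=v^*X^{-1}v,\qquad \mu(X)=\min_{0\ne v\in\OO^n}\norm{v}_X^2 .
$$
We have $vv^*\preceq\norm{v}_X^2X$. If $0\le\lambda\norm{v}_X^2<1$, then $X-\lambda vv^*$ is positive definite and
\begin{equation}\label{eq:det}
\det(X-\lambda vv^*)=(1-\lambda\norm{v}_X^2)\det X .
\end{equation}

Let $b_1,\ldots,b_n$ be a basis of $\OO^n$, and let $\beta_j$ be the distance, in the norm $\norm{\cdot}_X$, from $b_j$ to the span of $b_1,\ldots,b_{j-1}$. Rounding one coordinate at a time, as in \cite{Babai}, gives the following.
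\begin{itemize}
\item[(R)] Every point in the span of $b_1,\ldots,b_j$ is within distance $(\beta_1^2+\ldots+\beta_j^2)^{1/2}$ of $b_1\OO+\ldots+b_j\OO$.
\end{itemize}
By subtracting from each $b_j$ an integral combination of its predecessors, we may therefore always assume that
\begin{equation}\label{eq:size}
\norm{b_j}_X^2\le\beta_1^2+\ldots+\beta_j^2 .
\end{equation}

Our plan is to subtract terms from $X$ until $\mu(X)\ge1$. The next lemma then finishes the decomposition.

\begin{lemma}\label{lem:end}
If $X$ is integral and positive definite of order $n$, then $\icr(X)\le4n/\mu(X)$.
\end{lemma}
\begin{proof}
Since $\tr(X^{-1}X)=n$, it suffices to show that $\tr(X^{-1}H)\ge\mu(X)/4$ for every nonzero $H\in\K\cap\Lambda$. After a change of basis, $H=H'\oplus0$ with $H'$ positive definite of order $r$. Let $Q$ be the leading $r\times r$ block of $X^{-1}$. The inequality between the arithmetic and geometric means and \eqref{eq:mink} give
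\[
\tr(QH')\ge r(\det Q\,\det H')^{1/r}\ge r(\det Q)^{1/r}\ge\mu(X)/4 . \qedhere
\]
\end{proof}

\subsection{Reduction to $\mu(X)\geq 1/(100n)$}
The number $\mu(X)$ can be arbitrarily small. We first remove the large part of $X$ by an exact integer version of the Cholesky factorization. Korkin--Zolotarev reduction was used in a related way by Beli, Chan, Icaza and Liu \cite{BCIL}, to write large forms as sums of squares. Here we need the number of squares to be linear in $n$.

\begin{lemma}\label{lem:digits}
Let $q\ge1$ and $B\ge2$ be integers. There are integers $a_1\ge\ldots\ge a_L=1$ such that
$$
a_1^2+\ldots+a_L^2=q,\qquad a_{l-1}\le Ba_l\ \ (2\le l\le L),\qquad L\le5+\frac{\log q}{2\log B}.
$$
\end{lemma}
\begin{proof}
Take the largest $k\ge1$ with $1+B^2+\ldots+B^{2(k-1)}\le q$. The difference between the two sides is less than $B^{2k}$. By Lagrange's theorem, it is a sum of at most four squares of positive integers less than $B^k$. Sort these integers together with $1,B,\ldots,B^{k-1}$.
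\end{proof}

\begin{proposition}\label{prop:deep}
Let $X$ be integral and positive definite of order $n$. There is an integral positive definite $X'\preceq X$ such that
$$
\mu(X')\ge\frac1{100n},\qquad \icr(X-X')\le13n.
$$
\end{proposition}
\begin{proof}
In Steps 1 to 3, all lengths refer to the norm $\norm{\cdot}=\norm{\cdot}_X$.

\medskip\noindent\emph{Step 1: a reduced basis.}
Take a Korkin--Zolotarev basis of $\OO^n$ satisfying \eqref{eq:size}, see \cite{LLS}. That is, choose each $b_j$ so that its projection orthogonal to $b_1,\ldots,b_{j-1}$ is a shortest nonzero vector in the projection of $\OO^n$. Put $m_j=\max_{i\le j}\beta_i$. We claim that
\begin{equation}\label{eq:defect}
\prod_{j=1}^n\frac{m_j^2}{\beta_j^2}\le(4n)^n .
\end{equation}
Let $J$ be a maximal interval of indices on which $m_j$ is constant, and let $a$ be its first index. Then $m_j=\beta_a$ on $J$. The projections of the $b_j$, $j\in J$, orthogonal to $b_1,\ldots,b_{a-1}$ generate a lattice with minimum length $\beta_a$ and Gram determinant $\prod_{J}\beta_j^2$. By \eqref{eq:mink}, $\prod_Jm_j^2\le(4n)^{|J|}\prod_J\beta_j^2$. Multiplying over all such intervals proves \eqref{eq:defect}. Note that every factor in \eqref{eq:defect} is at least $1$.

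Replacing $X$ by an equivalent matrix, we may assume that $b_j$ is the unit vector $e_j$. Let $S_j$ be the inverse of the leading $j\times j$ block of $X^{-1}$. Then $S_n=X$, the last diagonal entry of $S_j$ is $\beta_j^{-2}$, and the Schur complement of this entry in $S_j$ is $S_{j-1}$. Moreover,
\begin{equation}\label{eq:dom}
ff^*\preceq\norm{f}^2S_j\qquad\text{for }f\in\F^j .
\end{equation}

\medskip\noindent\emph{Step 2: the large part of $X$.}
Let $\tau=(100n)^{-2}$ and let $d$ be the number of indices with $m_j\le\tau$. If $d=0$, the matrices of order $d$ below are empty. Round $S_d$ entrywise to an integral Hermitian matrix, with errors of modulus less than $1$, and subtract $nI$. The resulting matrix $Y_d$ satisfies
$$
0\prec S_d-Y_d\preceq2nI,
$$
where $\prec$ indicates a positive definite difference. By \eqref{eq:size} and \eqref{eq:dom}, $I=\sum_{i\le d}e_ie_i^*\preceq n^2\tau^2S_d$. Hence $\frac34S_d\preceq Y_d\preceq S_d$.

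Let $X_1=X-(Y_d\oplus0)$. It has the same trailing block of order $n-d$ as $X$, and the Schur complement of that block is $S_d-Y_d$. So $X_1$ is positive definite, and \eqref{eq:defect} gives
\begin{equation}\label{eq:smalldet}
\det X_1=\det(S_d-Y_d)\prod_{j>d}\beta_j^{-2}\le(2n)^d(4n)^n\tau^{-2(n-d)}\le(100n)^{5n}.
\end{equation}

\medskip\noindent\emph{Step 3: $Y_d$ is a sum of at most $8n$ matrices $vv^*$ with $v$ integral.}
Define
$$
L_j=7+\frac{\log(m_j/\beta_j)}{\log(100n)},\qquad \theta_j=\frac34-4n\tau\sum_{j<i\le d}L_i .
$$
By \eqref{eq:defect}, $\sum_{j\le d}L_j\le8n$. In particular, $\theta_j\ge1/2$ for $0\le j\le d$.

Suppose that $1\le j\le d$ and that $Y_j$ is an integral matrix with $\theta_jS_j\preceq Y_j\preceq S_j$. We will subtract at most $L_j$ matrices $vv^*$ from $Y_j$ and obtain $Y_{j-1}\oplus0$, where $\theta_{j-1}S_{j-1}\preceq Y_{j-1}\preceq S_{j-1}$. Descending from $j=d$ to $j=1$ then completes this step.

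Let $x$ be the last column of $Y_j$ and let $q$ be its last entry, so that $1\le q\le\beta_j^{-2}$. Apply Lemma~\ref{lem:digits} with $B=\lceil m_j^{-1/2}\rceil$. Since $B\ge100n$ and $\log(1/m_j)\le2\log B$, we get $L\le L_j$. Put $\rho=\sqrt n\,m_j$. We will choose $v_1,\ldots,v_L\in\OO^j$, where $v_l$ has last entry $a_l$, and we write
$$
f_l=v_l-\frac{a_l}{q}x\in\F^{j-1},\qquad r_l=\sum_{i\le l}a_if_i,\qquad r_0=0 .
$$
Once $v_1,\ldots,v_{l-1}$ are chosen, consider the point
$$
p_l=\frac{a_l}{q}x-\frac{r_{l-1}}{a_l},
$$
whose last entry is $a_l$. For $l<L$, use (R) to choose $v_l$ within distance $\rho$ of $p_l$. For $l=L$, we have $a_L=1$ and $p_L=x-\sum_{l<L}a_lv_l\in\OO^j$, and we choose $v_L=p_L$.

Since $r_l=a_l(v_l-p_l)$, we have $\norm{r_l}\le a_l\rho$ and $r_L=0$. Also $f_l=(r_l-r_{l-1})/a_l$, so
\begin{equation}\label{eq:err}
\norm{f_l}^2\le(1+B)^2\rho^2\le4nm_j\le4n\tau .
\end{equation}
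The identities $\sum a_l^2=q$ and $\sum a_lf_l=0$ give
$$
Y_j-\sum_lv_lv_l^*=\Big(Y_j-\frac1qxx^*\Big)-\sum_lf_lf_l^* .
$$
The left side is integral, and the right side has the form $Y_{j-1}\oplus0$. The leading block of $Y_j-xx^*/q$ is the Schur complement of $q$ in $Y_j$. Schur complements are monotone, so this block lies between $\theta_jS_{j-1}$ and $S_{j-1}$. Now \eqref{eq:dom} and \eqref{eq:err} give the required bounds on $Y_{j-1}$.

\medskip\noindent\emph{Step 4: raising the minimum.}
Start from $X'=X_1$. As long as $\mu=\mu(X')<1/(100n)$, take a vector $v$ attaining the minimum and subtract $(\lceil1/\mu\rceil-1)vv^*$ from $X'$. By \eqref{eq:det}, the matrix stays positive definite and its determinant is multiplied by at most $\mu$. The determinant never falls below $1$, so by \eqref{eq:smalldet} there are at most $5n$ such steps. Together with Step 3, we have used at most $13n$ terms.
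\end{proof}

\subsection{Doubling the minimum}
We will see that $2n$ terms of rank one suffice to double a lower bound on $\mu(X)$. This already leads to a bound of order $n\log n$. To remove the logarithm we use the Gram matrices of the classical unimodular lattices $D_h^+$, see \cite[Chapter 4]{CS}.

Let $h\ge8$ be a multiple of $4$, and let $G$ be the real $h\times h$ matrix with rows
$$
2e_1,\quad e_2-e_1,\quad\ldots,\quad e_{h-1}-e_{h-2},\quad g=(\tfrac12,\ldots,\tfrac12).
$$
The lattice spanned by these rows is generated by $g$ and the integer vectors with even coordinate sum. It contains $2\Z^h$, so $2G^{-1}$ is an integer matrix. We have $\det G=1$ and $\norm{G}_F^2=9h/4$, where $\norm{\cdot}_F$ is the Frobenius norm. The matrix $E=GG^\top$ and its inverse have integer entries. The next lemma is classical over $\Z$; we give a proof that covers all three rings.

\begin{lemma}\label{lem:indec}
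The matrix $E$ is indecomposable over $\OO$.
\end{lemma}
\begin{proof}
Let $M=G^\top\OO^h$. We first show that every nonzero $y\in M$ has $y^*y\ge2$. Write $y=w+g\alpha$, where $\alpha\in\OO$ and $w\in\OO^h$ has coordinate sum in $2\OO$. If $\alpha\in2\OO$, then $y$ lies in $\OO^h$ and has coordinate sum in $2\OO$, so $y^*y\ge2$. Otherwise, every coordinate of $y$ has modulus at least $1/2$, and $y^*y\ge h/4\ge2$.

Let $A$ be integral with $0\preceq A\preceq E$, and put $\Pi=G^{-1}AG^{-\top}$. Then $0\preceq\Pi\preceq I$. Since $\Pi G^\top=G^\top E^{-1}A$, we have $\Pi M\subseteq M$. So the characteristic polynomial of $\Pi$, as a real linear map, has integer coefficients. The product of its nonzero roots is a positive integer, and thus they all equal $1$. Therefore $\Pi$ is an orthogonal projection.

Let $y=e_i\pm e_j\in M$ with $i\ne j$. The vectors $\Pi y$ and $y-\Pi y$ lie in $M$ and their squared lengths add up to $2$, so one of them is zero. Hence each such $y$ lies in the range or in the kernel of $\Pi$. These vectors span $\F^h$ and cannot be divided into two nonempty mutually orthogonal sets. So $\Pi=0$ or $\Pi=I$, that is, $A=0$ or $A=E$.
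\end{proof}

\begin{proposition}\label{prop:double}
Let $t\ge2$ be a power of two. Let $X_0$ be integral and positive definite of order $n$, with $\mu(X_0)\ge1/t$.
\begin{enumerate}[$(i)$]
\item There is an integral positive definite $X_1\preceq X_0$ with $\mu(X_1)\ge2/t$ and $\icr(X_0-X_1)\le2n$.
\item If $h\ge8$ is a power of two and $32h^4\le t$, then item $(i)$ holds with $32n/h+4h$ in place of $2n$.
\end{enumerate}
\end{proposition}
\begin{proof}
We maintain an integral positive definite matrix $X\preceq X_0$, starting from $X_0$. Note that $\norm{v}_X\ge\norm{v}_{X_0}$ for all $v$. We measure progress by $\Phi(X)=\tr(X_0^{-1}X)$, which starts at $n$ and stays positive.

\medskip\noindent$(i)$ If $\mu(X)<2/t$, choose a nonzero $v\in\OO^n$ with $\norm{v}_X^2<2/t$ and subtract $\frac t2vv^*$ from $X$. We call this a \emph{simple step}. It keeps $X$ positive definite and lowers $\Phi$ by $\frac t2\norm{v}_{X_0}^2\ge\frac12$. So at most $2n$ simple steps are possible.

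\medskip\noindent$(ii)$ If $\mu\ge2/t$ can be reached from the current matrix $X$ in fewer than $4h$ simple steps, we perform them and stop. Otherwise, we will find one multiple of an indecomposable matrix whose subtraction keeps $X$ positive definite and lowers $\Phi$ by at least $h/32$. This can happen at most $32n/h$ times, which proves the claim.

So suppose that $4h$ consecutive simple steps are possible from $X$. Without performing them, we obtain nonzero $v_1,\ldots,v_{4h}\in\OO^n$ such that
\begin{equation}\label{eq:frame}
\frac t2\sum_{i=1}^{4h}X^{-1/2}v_iv_i^*X^{-1/2}\preceq I .
\end{equation}
The left side has trace at least $2h$, and hence rank at least $2h$. After renumbering, $v_1,\ldots,v_{2h}$ are linearly independent. Choose a basis $b_1,\ldots,b_n$ of $\OO^n$ that satisfies \eqref{eq:adapted} for these vectors, as well as \eqref{eq:size}. For $j\le2h$, the coefficient of $b_j$ in $v_j$ is a nonzero element of $\OO$. Thus $\beta_j^2\le\norm{v_j}_X^2\le2/t$, and so $\norm{b_j}_X^2\le4h/t$.

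Let $V$ have columns $v_1,\ldots,v_h$ and let $W$ have columns $b_{h+1},\ldots,b_{2h}$. Define
$$
P=2h^2VG^{-1}+W,\qquad U=PG=2h^2V+WG,\qquad H=UU^*=PEP^* .
$$
The $i$-th column of $P$ is $b_{h+i}$ plus an element of $b_1\OO+\ldots+b_h\OO$. So the columns of $P$ are part of a basis of $\OO^n$. Hence $H$ is equivalent to $E\oplus0$, and it is indecomposable by Lemma~\ref{lem:indec}.

It remains to estimate $H$. We have
$$
\norm{X_0^{-1/2}WG}_F\le\norm{X^{-1/2}WG}_F\le\Big(\frac{4h^2}{t}\Big)^{1/2}\Big(\frac{9h}4\Big)^{1/2}=\frac{3h^{3/2}}{\sqrt t}.
$$
By \eqref{eq:frame}, the operator norm of $X^{-1/2}V$ is at most $\sqrt{2/t}$. Since $h\ge8$,
$$
\norm{X^{-1/2}U}_{\mathrm{op}}\le\frac{2\sqrt2\,h^2+3h^{3/2}}{\sqrt t}\le\frac{4h^2}{\sqrt t}.
$$
On the other hand, $\norm{X_0^{-1/2}V}_F^2\ge h/t$, so
$$
\norm{X_0^{-1/2}U}_F\ge(2h^2-3h)\sqrt{h/t}\ge h^2\sqrt{h/t}.
$$
The number $\lambda=t/(32h^4)$ is a positive integer. The last two estimates give $\lambda H\preceq X/2$ and $\tr(X_0^{-1}\lambda H)\ge h/32$, as required.
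\end{proof}

\subsection{The integer Carath\'eodory rank of a semidefinite cone}
\begin{theorem}\label{thm:psd}
Every positive semidefinite Hermitian $n\times n$ matrix over $\Z$, $\Z[i]$ or the Hurwitz integers is a nonnegative integer combination of at most $82n$ matrices that are indecomposable over the same ring.
\end{theorem}
\begin{proof}
Passing to an equivalent matrix and lowering $n$, we may assume that the matrix is positive definite. By Proposition~\ref{prop:deep}, after removing at most $13n$ terms we have $\mu\ge2^{-s_0}$, where $100n\le2^{s_0}<200n$. Now apply Proposition~\ref{prop:double} with $t=2^s$, for $s=s_0,s_0-1,\ldots,1$.

For $s\ge17$ we use item $(ii)$ with $h=2^{\lfloor(s-5)/4\rfloor}$. Each of the values $h=8,16,\ldots$ occurs at most four times. If such steps occur at all, the largest value $\bar h$ satisfies $\bar h\ge8$ and $32\bar h^4<200n$, so $32\bar h<n$. The number of terms used is then at most
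$$
4\cdot32n\Big(\frac18+\frac1{16}+\ldots\Big)+4\cdot4\cdot2\bar h\le33n .
$$
For $s\le16$ we use item $(i)$, which takes at most $32n$ terms altogether. The remaining matrix has $\mu\ge1$, so it needs at most $4n$ terms by Lemma~\ref{lem:end}. The total is at most $13n+33n+32n+4n=82n$.
\end{proof}

\section{The second order cone case}\label{sec:soc}
In this section, $\K=\SOC{n+1}$ and $\Lambda$ is an arbitrary lattice of full rank. We cannot spend even one term on each scale, as we did above, so a different argument is needed.

\subsection{Preliminaries}
Let $[u,v]=u_0v_0-\bar u^\top\bar v$ and $q(u)=[u,u]$. We have $[u,v]\ge0$ for $u,v\in\K$. Fix $y\in\K$ with $q(y)>0$. The form $q$ is negative definite on $y^\perp=\{v\mid[y,v]=0\}$. For $v=sy+v'$ with $v'\in y^\perp$, define
$$
|v|_y=|s|+\sqrt{-q(v')/q(y)} .
$$
This is a norm. Since $v\in\K$ if and only if $s\ge\sqrt{-q(v')/q(y)}$, we have
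\begin{equation}\label{eq:order}
-|v|_y\,y\preceq v\preceq|v|_y\,y,\qquad
\big|[u,v]\big|\le q(y)\,|u|_y|v|_y,\qquad
|h|_y\le\frac{2[y,h]}{q(y)}\quad(h\in\K).
\end{equation}

The arithmetic input is the following proposition, which is proved in Appendix~\ref{app}.

\begin{proposition}\label{prop:three}
There are absolute constants $D\ge1$ and $\varepsilon>0$ with the following property. Let $Q$ be a real quadratic form on $\R^{49}$ with eigenvalues in $[1/2,2]$. Let $f$ be a real linear form with $\norm{f}\le\varepsilon$, and let $0<\sigma\le\varepsilon$. Then there are $a_1,a_2,a_3\in\Z^{49}$ such that $a_1+a_2+a_3=0$ and
$$
0\le1+2f(a_i)-\sigma^2Q(a_i)\le D\sigma^2,\qquad i=1,2,3 .
$$
\end{proposition}

Put $c=10^5$ and fix an absolute constant $\eta>0$ such that
\begin{equation}\label{eq:eta}
\eta\le1/6,\qquad42c\eta\le\varepsilon,\qquad Dc^2\eta^2<1 .
\end{equation}
Let $y\in\K\cap\Lambda$. If $q(y)>0$, we say that $h\in\K\cap\Lambda$ is \emph{short for $y$} when $[y,h]\le\eta q(y)$. We say that $y$ is \emph{thick} if $q(y)>0$ and there are $50$ linearly independent points that are short for $y$. All other points of $\K\cap\Lambda$ are \emph{thin}.

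\begin{lemma}\label{lem:thin}
If $y$ is thin, then $\icr(y)\le\eta^{-1}+98$.
\end{lemma}
\begin{proof}
If $q(y)=0$, then $y$ lies on an extreme ray, and $\icr(y)\le1$. Otherwise, let $W$ be the span of the points that are short for $y$, so that $\dim W\le49$.

Write $y$ as a sum of indecomposable points, allowing repetitions. A summand $h\notin W$ has $[y,h]>\eta q(y)$, so there are fewer than $\eta^{-1}$ such summands. Choose the sum so that their number is as large as possible, and let $y'$ be the sum of the summands that lie in $W$.

By Lemma~\ref{lem:cfs}, $y'$ is a positive integer combination of at most $98$ points that are indecomposable in $\K\cap W\cap\Lambda$. If one of these were a sum of two nonzero points of $\K\cap\Lambda$, both would lie outside $W$. Decomposing further, we would obtain an expression for $y$ with more indecomposable summands outside $W$. This is impossible, so all these points are indecomposable in $\K\cap\Lambda$.
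\end{proof}

\subsection{The integer Carath\'eodory rank of a second order cone}
The next lemma uses the short points for $y$ to split a different, possibly much larger, point.

\begin{lemma}\label{lem:split}
Let $z\in\K\cap\Lambda$ and let $y\preceq3z$ be thick. Then $3z=y_1+y_2+y_3$, where $y_i\in\K\cap\Lambda$ and $q(y_i)<q(y)$ for $i=1,2,3$.
\end{lemma}
\begin{proof}
We have $0<q(y)\le3[y,z]\le9q(z)$. Multiplying $q$ and $[\cdot,\cdot]$ by a positive constant, we may assume that $q(z)=1$. Then $q(y)\le9$ and $[y,z]\le3$.

Let $h_1,\ldots,h_{50}$ be linearly independent and short for $y$. By \eqref{eq:order}, $|h_j|_y\le2\eta$. Their span meets $y^\perp$ in a subspace of dimension $49$. Choose a basis $u_1,\ldots,u_{49}$ of this subspace such that
$$
[u_i,u_j]=-\sigma^2\delta_{ij},\qquad\text{where }\sigma=c\eta\sqrt{q(y)} .
$$
Then $|u_i|_y=c\eta$. Rounding the coordinates of $u_i$ with respect to $h_1,\ldots,h_{50}$ gives $w_i\in\Lambda$ with $|w_i-u_i|_y\le50\eta$. By \eqref{eq:order},
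$$
\big|[w_i,w_j]+\sigma^2\delta_{ij}\big|\le(100c+2500)\eta^2q(y)\le\frac{101}{c}\sigma^2,
\qquad
\big|[z,w_i]\big|\le|w_i|_y\,[z,y]\le6c\eta .
$$
Let $w:\R^{49}\to\R^{n+1}$ be the linear map with columns $w_i$, and put
$$
Q(a)=-\sigma^{-2}q(w(a)),\qquad f(a)=[z,w(a)] .
$$
The eigenvalues of $Q$ lie in $[1/2,2]$. Moreover, $\norm f\le42c\eta\le\varepsilon$ and $\sigma\le3c\eta\le\varepsilon$. Take $a_1,a_2,a_3$ from Proposition~\ref{prop:three} and let $y_i=z+w(a_i)$. These are lattice points with sum $3z$. Since $q(y_i)=1+2f(a_i)-\sigma^2Q(a_i)$, condition \eqref{eq:eta} gives
$$
0\le q(y_i)\le D\sigma^2=Dc^2\eta^2q(y)<q(y).
$$

Finally, the function $s\mapsto q(z+sw(a_i))$ is concave, positive at $0$ and nonnegative at $1$. So it is positive on $[0,1)$. The segment from $z$ to $y_i$ therefore does not meet the boundary of $\K$ before its endpoint, and $y_i\in\K$.
\end{proof}

\begin{theorem}\label{thm:soc}
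There is an absolute constant $C_0$ such that $\icr(\SOC{n+1})\le C_0$ for every $n\geq 1$ and every lattice $\Lambda$ of full rank in $\R^{n+1}$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:thin}, it suffices to write each $x\in\K\cap\Lambda$ as a sum of at most four thin points.

Among the finitely many $z\in\K\cap\Lambda$ with $3z\preceq x$, choose one that is maximal for $\preceq$. Put $r=x-3z$. Suppose that $q(r)>0$ and that some $h\ne0$ is short for $r$. Then \eqref{eq:order} gives $3h\preceq6\eta r\preceq r$, which contradicts the maximality of $z$. Hence $r$ is thin.

If $3z$ is thin, we are done. Otherwise, among the finitely many thick points $y\preceq3z$, choose one for which $q(y)$ is smallest. Lemma~\ref{lem:split} gives $3z=y_1+y_2+y_3$ with $0\preceq y_i\preceq3z$ and $q(y_i)<q(y)$. By the choice of $y$, all three points $y_i$ are thin.
\end{proof}

\section{Comments on other lattices and cones}\label{sec:conc}
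Table~\ref{table} compares our bounds with the general bound $2\dim\K-2$ of \cite{DMXZ}. We have not optimized the constant $82$. Our proof of Proposition~\ref{prop:three} uses a limiting argument, so it gives no numerical value for $C_0$ or $C$.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c|c|c}
$\K$ & $\Lambda$ & $\ell_\K-1$ & $2\dim\K-2$ & $\icr(\K)$\\ \hline
real semidefinite & integer entries & $n$ & $n^2+n-2$ & in $[n,82n]$\\
complex semidefinite & Gaussian entries & $n$ & $2n^2-2$ & in $[n,82n]$\\
quaternionic semidefinite & Hurwitz entries & $n$ & $4n^2-2n-2$ & in $[n,82n]$\\
$\SOC{n+1}$ & arbitrary & $2$ & $2n$ & in $[2,C_0]$\\
Example~\ref{ex:smooth} & $\Z^n$ & $2$ & $2n-2$ & at least $n$
\end{tabular}
\caption{Chains of faces and integer Carath\'eodory ranks, for $n\ge3$.}\label{table}
\end{table}

Theorem~\ref{thm:soc} holds for every lattice, whereas the proof of Theorem~\ref{thm:psd} relies on the action of $GL_n(\OO)$. We do not know whether the upper bound in \eqref{eq:main} holds for arbitrary lattices of symmetric matrices, or for lattices that do not split along the factors of $\K$. Another natural question is whether the integer Carath\'eodory rank of a hyperbolicity cone is bounded in terms of the degree of its polynomial alone. Theorem~\ref{thm:soc} settles the case of degree two.

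\appendix
\section{Proof of Proposition~\ref{prop:three}}\label{app}
We follow the Fourier method of Davenport and Heilbronn \cite{DH}. The idea of controlling the large values of an exponential sum through a bound on products of two values is due to Bentkus and G\"otze \cite{BG}, and M\"uller \cite{Muller} applied it to systems of inequalities. We give a full proof because we need uniformity in $f$, whose norm may be much larger than $\sigma$.

We write $e(s)=\exp(2\pi is)$ and $k=49$. The symbols $\ll$, $\gg$ and $\asymp$ refer to absolute constants. We assume throughout that $\sigma,\norm f\le1/4$.

\medskip\noindent\emph{Step 1: a random triple.}
Choose linear coordinates $u=(u_1,\ldots,u_k)$ in which $Q(u)=|u|^2$ and $f(u)=bu_1$, with $0\le b\le\sqrt2\norm f$. The change of coordinates and its inverse have norm at most $\sqrt2$. So $\Z^k$ becomes a lattice $L$ whose covolume is $\asymp1$ and which has a fundamental cell of diameter $\ll1$. The points of the dual lattice $L^*$ are at mutual distance at least $1/\sqrt2$. Put
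$$
T_1=(\sigma^2+b^2)^{-1/2},\qquad T_2=\ldots=T_k=\sigma^{-1},\qquad N(u)=\sum_{j=1}^k\frac{u_j^2}{T_j^2},
$$
and note that $T_j\ge1$ for all $j$. Let $P(u)=1+2bu_1-\sigma^2|u|^2$.

Choose a random triple $(u^{(1)},u^{(2)},u^{(3)})\in L^3$ with sum zero, with probability proportional to $\exp(-\pi\sum_iN(u^{(i)}))$. Define
$$
Z=\big(P(u^{(1)}),P(u^{(2)}),P(u^{(3)})\big),\qquad S(\alpha)=\mathbb E\,e(\alpha\cdot Z)\quad(\alpha\in\R^3).
$$
We have to show that $Z\in[0,D\sigma^2]^3$ with positive probability.

\medskip\noindent\emph{Step 2: products of two values.}
We claim that, whenever $\beta=\alpha-\alpha'\neq 0$,
\begin{equation}\label{eq:mult}
|S(\alpha)S(\alpha')|\ll\big(|\beta|^{-1}+\sigma^2|\beta|\big)^{24}.
\end{equation}
Since $|S|\le1$, we may assume that $1\le|\beta|\le\sigma^{-2}$. One of the three sums $\beta_i+\beta_j$ with $i<j$ has modulus $\asymp|\beta|$. By symmetry, we may assume that it is $\gamma=\beta_1+\beta_2$.

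We have $S(\alpha)\overline{S(\alpha')}=\mathbb E\,e(\alpha\cdot Z-\alpha'\cdot Z')$, where $Z'$ comes from an independent copy of the triple. Let $u\in L$ act on pairs of triples by adding $(u,-u,0)$ to both, and condition on an orbit. On the orbit, the probability is proportional to $\exp(-4\pi N(u-v))$ for some $v\in\R^k$. The phase is $-\gamma\sigma^2|u-v|^2$ plus a real affine function of $u$. So the modulus of the conditional expectation is
\begin{equation}\label{eq:ratio}
\frac{\big|\sum_{u\in L}F(u-v)\,e(\xi\cdot u)\big|}{\sum_{u\in L}\exp(-4\pi N(u-v))}
\end{equation}
for some $\xi\in\R^k$, where
$$
F(u)=\prod_{j=1}^k\exp(-\pi A_ju_j^2),\qquad A_j=\frac4{T_j^2}+2i\gamma\sigma^2 .
$$

The denominator in \eqref{eq:ratio} is $\gg\prod_jT_j$, because $T_j\geq 1$ and $L$ has a fundamental cell of bounded diameter. For the numerator we use Poisson summation and the formula
$$
|\widehat F(\zeta)|=\prod_{j=1}^k|A_j|^{-1/2}\exp\Big(-\frac{4\pi\zeta_j^2}{T_j^2|A_j|^2}\Big).
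$$
Each unit cube contains $\ll1$ points of any translate of $L^*$. Summing over unit cubes, we see that the numerator is $\ll\prod_j|A_j|^{-1/2}(1+T_j|A_j|)$. Therefore \eqref{eq:ratio} is
$$
\ll\prod_{j=1}^k\Big(\frac1{T_j|A_j|^{1/2}}+|A_j|^{1/2}\Big).
$$
The factor with $j=1$ is $\ll1$, since $4T_1^{-2}\le|A_1|\ll1$. For each of the other $48$ indices we have $|A_j|\asymp\sigma^2|\beta|$, so the factor is $\ll(|\beta|^{-1}+\sigma^2|\beta|)^{1/2}$. Averaging over the orbits proves \eqref{eq:mult}.

\medskip\noindent\emph{Step 3: integrals of $|S|$.}
Let $0<\delta\le1$, and suppose that $|S(\alpha)|\ge\delta$ and $|S(\alpha')|\ge\delta$. By \eqref{eq:mult}, there is a number $R\geq 1$, depending only on $\delta$ and satisfying $R\asymp\delta^{-1/12}$, such that
$$
|\alpha-\alpha'|\le R\qquad\text{or}\qquad|\alpha-\alpha'|\ge\sigma^{-2}/R .
$$
Any ball $\mathcal B\subseteq\R^3$ of radius $\sigma^{-2}$ is covered by $\ll R^3$ sets of diameter less than $\sigma^{-2}/R$. Each of these meets $\{|S|\ge\delta\}$ in a set of volume $\ll R^3$. Hence $\mathcal B\cap\{|S|\ge\delta\}$ has volume $\ll R^6\ll\delta^{-1/2}$. Integrating over $\delta$, we obtain
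\begin{equation}\label{eq:mean}
\int_{\mathcal B\cap\{|S|\le\delta_0\}}|S(\alpha)|\,d\alpha\ll\sqrt{\delta_0}\qquad\text{for every }\delta_0>0 .
\end{equation}
Let $K\ge1$. Taking $\alpha'=0$ in \eqref{eq:mult} shows that $|S(\alpha)|\ll K^{-24}$ for $K\le|\alpha|\le\sigma^{-2}/K$. So \eqref{eq:mean} gives
\begin{equation}\label{eq:minor}
\int_{K\le|\alpha|\le\sigma^{-2}/K}|S(\alpha)|\,d\alpha\ll K^{-12}.
\end{equation}

\medskip\noindent\emph{Step 4: the limiting distribution.}
Suppose that the proposition is false. Then for each integer $m\ge2$ there are data $Q,f,\sigma$ with $\sigma,\norm f\le m^{-2}$ for which the conclusion fails with $D=m^2$. All the objects above now depend on $m$.

In the coordinates $g_j=u_j/T_j$, we have $N(u)=|g|^2$ and
$$
P=1+2\rho g_1-(1-\rho^2)g_1^2-\sum_{j\ge2}g_j^2,\qquad\text{where }\rho=bT_1\in[0,1].
$$
Pass to a subsequence along which $\rho$ converges, and let $P_\infty$ be the limit polynomial. Since all $T_j$ tend to infinity, the rescaled lattice has a fundamental cell whose diameter tends to zero. By convergence of Riemann sums, the rescaled triple converges in distribution to a nondegenerate Gaussian vector $(g^{(1)},g^{(2)},g^{(3)})$ on the subspace $g^{(1)}+g^{(2)}+g^{(3)}=0$. Hence $S$ converges pointwise to the characteristic function $S_\infty$ of
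$$
Z_\infty=\big(P_\infty(g^{(1)}),P_\infty(g^{(2)}),P_\infty(g^{(3)})\big).
$$
By \eqref{eq:mult} with $\alpha'=0$, we have $|S_\infty(\alpha)|\ll|\alpha|^{-24}$. So $Z_\infty$ has a continuous density $p$, and $p(0)=\int S_\infty(\alpha)\,d\alpha$.

We claim that $p(0)>0$. Take for $g^{(1)},g^{(2)},g^{(3)}$ three unit vectors with sum zero in the plane of the second and third coordinates. The map that defines $Z_\infty$ vanishes at this point. A linear relation among the differentials of its three components, with coefficients $c_1,c_2,c_3$, would force $c_1g^{(1)}=c_2g^{(2)}=c_3g^{(3)}$. This is possible only if all $c_i$ are zero. So the map is a submersion at this point. Since the Gaussian density is positive, the probability that $|Z_\infty|\le r$ is at least a positive constant times $r^3$ for small $r$. This proves the claim.

\medskip\noindent\emph{Step 5: conclusion.}
Fix a smooth function $\varphi\ge0$ supported in $[0,1]^3$ with $\int\varphi=1$. Let $\Delta=m^2\sigma^2$, which tends to zero. By our assumption, $Z$ never lies in $[0,\Delta]^3$. So Fourier inversion gives
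\begin{equation}\label{eq:zero}
0=\Delta^{-3}\,\mathbb E\,\varphi(Z/\Delta)=\int_{\R^3}\widehat\varphi(\Delta\alpha)S(\alpha)\,d\alpha .
\end{equation}
Fix $K\ge1$, let $m\ge K$, and divide the integral into three parts.
\begin{enumerate}[$(i)$]
\item The integral over $|\alpha|\le K$ tends to $\int_{|\alpha|\le K}S_\infty(\alpha)\,d\alpha$, by dominated convergence.
\item The integral over $K<|\alpha|\le\sigma^{-2}/m$ has modulus $\ll K^{-12}$, by \eqref{eq:minor}.
\item If $|\alpha|>\sigma^{-2}/m$, then $\Delta|\alpha|\ge\max(m,\sigma^2|\alpha|)$. The rapid decay of $\widehat\varphi$ gives
$$
|\widehat\varphi(\Delta\alpha)|\ll m^{-1}(1+\sigma^2|\alpha|)^{-4}.
$$
By \eqref{eq:mean} with $\delta_0=1$, the integral of $|S|$ over any cube of side $\sigma^{-2}$ is $\ll1$. Summing over a tiling of $\R^3$ by such cubes, we find that this part has modulus $\ll m^{-1}$.
\end{enumerate}
Letting $m\to\infty$ and then $K\to\infty$ in \eqref{eq:zero}, we obtain $p(0)=0$. This contradicts Step~4. \qed

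\end{document}
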